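# Self-tuned kNN graph Laplacians without a density: spectral convergence on multifractal data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $k$-nearest neighbor ($k$NN) self-tuned affinity was designed for data with structure at many scales, yet its convergence theory assumes a density that is nearly constant on each neighborhood. We remove the density. We draw $N$ samples on a closed surface from a Gaussian multiplicative chaos with parameter $\gamma\in(0,2)$. This measure is uneven at every scale and is carried by a set of dimension $2-\gamma^2/2$. Suppose the two bandwidths of an edge are combined by their arithmetic mean, quadratic mean or maximum. For all $\gamma$, all $\kappa>0$ and $N^\kappa\le k=o(N)$, we prove that the bandwidth-normalized graph Laplacian converges spectrally to a deterministic multiple of the Laplace–Beltrami operator, and that the rescaled matrix $D-W$ converges spectrally to a multiple of the Liouville Laplacian. For the customary geometric mean, with $k\asymp N^\kappa$, the second statement holds when $\gamma^2/4<\min\{\kappa,1/3\}$ and fails when $\gamma^2/4>\min\{\kappa,1/3\}$. Thus the choice of mean, which affects only constants for smooth densities, decides consistency for multiscale data.

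## 1 Introduction

Given samples $x_1,\dots,x_N$ in a Euclidean space, let $\hat R(x)$ be the radius of the smallest closed ball around $x$ that contains $k$ of them. The self-tuned affinity is $W_{ij}=W(x_i,x_j)$, where
$$W(x,y)=\exp\Big(-\frac{\|x-y\|^2}{\phi(\hat R(x),\hat R(y))^2}\Big).\tag{1}$$
Zelnik-Manor and Perona [2] proposed it, with $\phi(u,v)=\sqrt{uv}$, to cluster data having several scales. Cheng, Tan and Wu [1] analyzed general $\phi$. For a smooth positive density $p$ on a $d$-dimensional manifold, they proved pointwise convergence of the graph Laplacian to $\Delta+(1-2/d)\nabla\log p\cdot\nabla$.

Their result raises two questions. When $d=2$ the limit does not contain $p$, so is a density needed at all? And since a smooth $\phi$ enters only the constants, is there a reason to prefer one mean to another? A continuous positive density hides both issues, because every neighborhood then becomes uniform and adjacent samples receive asymptotically equal bandwidths.

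We answer both questions for Gaussian multiplicative chaos, the standard log-normal model of a multifractal distribution. Its parameter $\gamma\in(0,2)$ measures the unevenness. With $D$ the degree matrix, consider
$$L_{\rm un}=\frac1k\,{\rm diag}\big(\hat R(x_i)^{-2}\big)(D-W),\qquad L=\frac N{k^2}(D-W).\tag{2}$$
Up to sign and a constant, $L_{\rm un}$ is the operator of [1] at its natural bandwidth. Our results on closed surfaces are the following.

- If $\phi$ is comparable to the maximum, then for every $\gamma<2$ and every polynomially growing $k=o(N)$, the eigenpairs of $L_{\rm un}$ converge to those of a multiple of $-\Delta$. The geometry of the surface is thus recovered from a measure of arbitrarily small dimension. The eigenpairs of $L$ converge to those of a multiple of the Liouville Laplacian (Theorem 3.1).
- For the geometric mean, the convergence of $L$ has two sharp thresholds, $\gamma=2/\sqrt3$ and $k=N^{\gamma^2/4}$. Beyond either one, an unbounded number of spurious eigenvalues tend to zero (Theorem 4.1).

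**Notation.** We write $t=k/N$ and $\Lambda=\log(1/t)$, and always assume $\log N\ll k\ll N$. The ambient norm is $\|\cdot\|$, while $|\cdot|$ denotes length or area in the plane. Balls $B(x,r)$ are closed. Squares are axis-parallel, with center $z_Q$, side $\ell(Q)$ and concentric dilates $aQ$. Constants $c,C>0$ may change from line to line. "W.h.p." means with probability tending to one.

### 1.1 Related works

**Convergence of $k$NN graph Laplacians.** Pointwise and spectral limits appear in [1, 3, 4, 5]. These works assume a regular density and replace the rescaled $\hat R$ by a deterministic function, which has no counterpart here. We borrow from [6] the idea of comparing discrete and continuous energies by a transport map.

**General measures.** Burago, Ivanov and Kurylev [7] and Divol [8] study the spectral stability of kernel Laplacians on metric measure spaces. Our question is the limit of such an operator as an adaptive bandwidth tends to zero.

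**Homogenization.** We follow the subadditive method of Dal Maso and Modica [9]; see [10] for homogeneous point clouds. The ergodic theorem is unavailable, since the bandwidths have no common scale. We replace it by a renewal argument, a device used for eigenvalue counting on fractals in [11].

**Liouville quantum gravity.** The closest results are invariance principles, up to a time change, for scale-free planar environments [12] and for Delaunay graphs with geometric conductances, including those of chaos samples [13]. Convergence to Liouville Brownian motion [14] has been shown for some random planar maps [15, 16]. These works do not treat (1). Spectral convergence must also control rare clusters that a typical walk never visits, and such clusters cause the thresholds above.

### 1.2 Preliminaries

Let $h$ be the centered Gaussian field on the unit disc $\mathbb D$ with covariance $-\log|x-y|$. It is the whole-plane Gaussian free field with zero average on the unit circle. Let $\nu=e^{\gamma h-\gamma^2\mathbb Eh^2/2}dx$ be its multiplicative chaos, extended by zero outside $\mathbb D$. Put
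$$q_*=4/\gamma^2,\qquad \zeta(q)=(2+\gamma^2/2)q-\gamma^2q^2/2.$$
Note that $\zeta>2$ on $(1,q_*)$. We use three standard facts [17, 18].

**(P1)** The measure $\nu$ has no atoms, $\mathbb E\nu(E)=|E|$, and $\mathbb E\nu(O)^q<\infty$ for nonempty open $O\subset\mathbb D$ and $-\infty<q<q_*$.

**(P2)** If a disc of center $z$ and radius $r$ lies in $\mathbb D$, then $\nu(z+r\,\cdot)=M(z,r)\,\nu'$ on $\mathbb D$, where $\nu'$ is a copy of $\nu$ independent of $M(z,r)=r^{2+\gamma^2/2}e^{\gamma h_r(z)}$. Here the circle average $h_r(z)$ is centered Gaussian with variance $\log(1/r)$. In particular $\mathbb EM(z,r)^q=r^{\zeta(q)}$.

**(P3)** For squares $S_1,\dots,S_n$ at positive mutual distances, $\mathbb E\prod_i\nu(S_i)\le\int_{\prod S_i}\prod_{i<j}|x_i-x_j|^{-\gamma^2}dx<\infty$.

## 2 $k$NN estimation on multifractal data

The proofs for this section are in Appendix A.

### 2.1 The sampling measure and the population bandwidth

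**Assumption 1 (Data).** $\mathcal M$ is a compact connected smooth surface without boundary, embedded in a Euclidean space, with area measure $V$. The random probability measure $\mu$ on $\mathcal M$ has the following property. Each point is the center of a conformal chart onto a neighborhood of $\overline{\mathbb D}$, in which $\mu$ can be coupled with $\nu$ so that $\mu=g\nu$ on $\mathbb D$. The function $g$ is positive and continuous on $\overline{\mathbb D}$, and may be random. Given $\mu$, the samples are i.i.d. from $\mu$, with empirical measure $\mu_N$.

An example is the chaos of the Gaussian free field on $\mathcal M$, multiplied by any positive continuous function and normalized. Indeed, log-correlated fields whose covariances differ by a smooth kernel can be coupled locally to differ by a continuous function [19, Theorem A], and (P2) allows us to shrink the chart.

Fix finitely many charts whose squares $Q_0=(-1/4,1/4)^2$ cover $\mathcal M$. Let $\mathcal F$ be generated by $\mu$ and the coupled fields. Define
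$$R^\mu_t(x)=\inf\{r:\mu(B(x,r))\ge t\},\qquad R^\pm=R^\mu_{(1\pm\epsilon_N)t},\qquad \epsilon_N=(\log N/k)^{1/3}.$$
The planar radius $R^\nu_t$ is defined in the same way. All these functions, and $\hat R$, are 1-Lipschitz.

**Lemma 2.1.** There are constants $0<a_0<a_1$ such that w.h.p.
$$t^{a_1}\le R^-\le\hat R\le R^+\le t^{a_0}\quad\text{on }\mathcal M.$$
Also, $\sup_{x,r}r^{-c}\mu(B(x,r))<\infty$ almost surely, for some $c>0$.

### 2.2 Averaging over scales

The scale at which a square has mass about $t$ is random. The next lemma shows that summing over all possible scales costs only a constant.

Fix $A\ge1$, and write $D_Q=B(z_Q,A\ell(Q))$ and $M_Q=M(z_Q,A\ell(Q))$. A *local mass* is a quantity $m(Q)=F\big(\nu(z_Q+A\ell(Q)\,\cdot)|_{\mathbb D}\big)$, where $F$ is positive and homogeneous of degree one.

**Lemma 2.2.** Let $m_\pm$ be local masses, given by $F_\pm$, and let $Z=F_+(\nu)/F_-(\nu)$. For $s>0$ and a dyadic square $S$ with $D_S\subset\mathbb D$, put
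$$\Omega(S)=\sum_{Q\subseteq S\text{ dyadic}}\frac{|Q|}{|S|}\Big(\frac{m_+(Q)}{m_-(Q)}\Big)^s\mathbf 1\{m_-(Q)\le t\le m_+(Q)\}.$$
Then $\mathbb E[\Omega(S)\mid M_S]\le C_\gamma\,\mathbb E[Z^s(1+\log_+Z)]$ for all $t>0$.

Next, let $a(\nu,t)\ge0$ be a functional with $a(c\nu,ct)=a(\nu,t)$. For a square $Q$ whose concentric open disc of radius $10\ell(Q)$ lies in $\mathbb D$, put
$$a_t(Q)=a\big(\nu(z_Q+10\ell(Q)\,\cdot)|_{\mathbb D},\,t\big).$$
Let $Q_*$ be the square of side $1/10$ centered at $0$.

**Proposition 2.3 (Renewal principle).** Suppose that for some $s>1$ and $c>0$:

(i) $\sup_{t>0}\mathbb Ea_t(Q_*)^s<\infty$.

(ii) For each $n$, with probability $1-O(t^c)$, we have $a_t(Q_*)\le n^{-2}\sum_ia_t(Q_i)+t$, where the $Q_i$ are the $n^2$ congruent subsquares of $Q_*$.

(iii) With probability $1-O(t^c)$, we have $a_{t'}(Q_*)\le(t/t')^2a_t(Q_*)$ for all $t'\le t$.

Then, as $t\to0$, every $a_t(Q)$ converges in $L^1$ to the same deterministic constant.

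### 2.3 The $k$NN distances recover area

**Theorem 2.4.** Under Assumption 1 there is a constant $\theta=\theta(\gamma)>0$ such that
$$\alpha_N:=\frac1k\sum_i\hat R(x_i)^2\delta_{x_i}\longrightarrow\theta V\quad\text{weakly, in probability.}$$

## 3 Graph Laplacian spectral convergence

Both matrices in (2) have the quadratic form
$$\mathcal E_N(U)=\frac1{2k^2}\sum_{i,j}W_{ij}(U_i-U_j)^2.$$
They are self-adjoint in $L^2(\mathfrak m_N)$, where we set
$$(\mathfrak m_N,\mathfrak m)=(\alpha_N,\theta V)\ \text{ for }L_{\rm un},\qquad(\mathfrak m_N,\mathfrak m)=(\mu_N,\mu)\ \text{ for }L.$$
We write $\lambda_1^N\le\lambda^N_2\le\cdots$ for the eigenvalues and $U_j^N$ for orthonormal eigenvectors. The proofs for this section are in Appendix B.

### 3.1 Limiting operators

For $u\in H^1(\mathcal M)$, let $u^{(n)}$ be its Lebesgue average on the dyadic squares $S$ of side $2^{-n}$ in a chart. The Poincaré inequality gives
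$$\|u^{(n+1)}-u^{(n)}\|_{L^2(\mu)}^2\le C\max_S\mu(S)\int|\nabla u|^2dV.$$
By Lemma 2.1, restriction of smooth functions therefore extends to a compact map $u\mapsto\lim u^{(n)}$ from $H^1$ to $L^2(\mu)$. For either choice of $\mathfrak m$, the problem
$$\int\nabla\psi\cdot\nabla v\,dV=\lambda\int\psi v\,d\mathfrak m\qquad\text{for all }v\in H^1(\mathcal M)$$
thus has eigenvalues $0=\lambda_1(\mathfrak m)<\lambda_2(\mathfrak m)\le\cdots$. Its eigenfunctions are continuous, since the same ball bound makes the Green function a continuous map from $\mathcal M$ to $L^2(\mathfrak m)$.

For $\mathfrak m=\theta V$ the operator is $-\theta^{-1}\Delta$. For $\mathfrak m=\mu$ it is the Liouville Laplacian, associated with Brownian motion time-changed by $\mu$.

### 3.2 Assumptions on graph affinity

**Assumption 2.** The function $\phi:(0,\infty)^2\to(0,\infty)$ is symmetric, nondecreasing in each variable, and homogeneous of degree one.

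We do not normalize $\phi(1,1)$, so any fixed bandwidth multiplier is allowed. Call $\phi$ *max-like* if $\phi(1,0+)>0$. The arithmetic mean, quadratic mean and maximum are max-like. The geometric mean, harmonic mean and minimum are not.

### 3.3 Convergence of $L_{\rm un}$ and $L$

**Theorem 3.1.** Under Assumptions 1 and 2, let $N^\kappa\le k=o(N)$ with $\kappa>0$. Suppose that one of the following holds.

(a) $\phi$ is max-like, and $\gamma\in(0,2)$ is arbitrary.

(b) $\kappa>\gamma^2/4$. In addition, $\gamma<\sqrt2$ in the case of $L_{\rm un}$, and $\gamma<2/\sqrt3$ in the case of $L$.

Then there is a deterministic $\sigma=\sigma(\gamma,\phi)\in(0,\infty)$ such that, for every $j$, in probability,
$$\lambda_j^N\to\sigma\lambda_j(\mathfrak m),\qquad\min_\psi\|U_j^N-\psi\|_{L^2(\mathfrak m_N)}\to0.$$
The minimum is over $L^2(\mathfrak m)$-normalized eigenfunctions with eigenvalue $\lambda_j(\mathfrak m)$.

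In particular the limit of $L_{\rm un}$ is $-(\sigma/\theta)\Delta$, whatever the realization of $\mu$.

### 3.4 Proof overview

Let $J=t^{-2}W\,\mu\otimes\mu$ and $\mathcal E(u)=\frac12\iint(u(x)-u(y))^2dJ$. Let $\mathcal E^+$ be the same energy with $R^+$ in place of $\hat R$.

**• Step 1. To identify $\sigma$.** In the plane, let $W_t^\nu$ be the kernel (1) with bandwidth $R_t^\nu$, and let $J^\nu_t=t^{-2}W_t^\nu\,\nu\otimes\nu$. For $\xi\in\mathbb R^2$, define
$$\mathcal A_t(Q,\xi)=\min_w\Big\{\frac12\iint_{Q\times Q}\big(\xi\cdot(x-y)+w(x)-w(y)\big)^2dJ^\nu_t+3\iint_{Q\times(3Q\setminus Q)}\big(w(x)^2+|\xi|^2|x-y|^2\big)dJ_t^\nu\Big\}.$$
The second term, which we call the penalty, replaces a boundary condition.

**Proposition 3.2.** There is $\sigma=\sigma(\gamma,\phi)\in[0,\infty)$ such that $\mathcal A_t(Q,\xi)\to\sigma|\xi|^2|Q|$ in probability, for every dyadic $Q$ with $5Q\subset Q_0$.

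**• Step 2. To replace $\mu_N$ by $\mu$.** In case (a), regions that are large compared with their own bandwidth may contain no sample, so this step needs an extension argument.

**Proposition 3.3.** Under the hypotheses of Theorem 3.1, w.h.p. every $U\in\mathbb R^N$ has an extension $u$ to $\mathcal M$ with
$$\mathcal E(u)\le(1+o(1))\,\mathcal E_N(U)+o(1)\|U\|_{L^2(\mathfrak m_N)}^2,$$
uniformly in $U$.

**• Step 3. To prove compactness and the lower bound.** Our estimates consist of countably many high-probability events and limits in probability, and finitely many tight sequences. A *regular sequence* is an outcome together with a sequence $N\to\infty$ along which the events eventually hold, the limits hold, and the tight sequences are bounded.

It suffices to argue along regular sequences. Indeed, suppose a bad event has probability at least $\varepsilon$ for infinitely many $N$. Bound the tight variables outside probability $\varepsilon/2$, and pass to a subsequence on which the limits are almost sure. Fatou's lemma then gives a regular sequence along which the bad event always occurs.

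**Proposition 3.4.** Under the hypotheses of Theorem 3.1, suppose that $\mathcal E_N(U_N)+\|U_N\|^2_{L^2(\mathfrak m_N)}$ is bounded along a regular sequence. Then, along a subsequence, $U_N\alpha_N\to\theta uV$ weakly for some $u\in W^{1,1}(\mathcal M)$, and:

(i) If $\mathcal E_N(U_N)\to0$, then $u$ is constant.

(ii) If $u\in H^1$, then $\|U_N-f\|_{L^2(\mathfrak m_N)}\to\|u-f\|_{L^2(\mathfrak m)}$ for every continuous $f$.

(iii) If $\sigma>0$, then $u\in H^1$ and $\sigma\int|\nabla u|^2dV\le\liminf\mathcal E_N(U_N)$.

**• Step 4. To prove the upper bound.**

**Proposition 3.5.** For smooth $f$ and $\varepsilon>0$ there are $\mathcal F$-measurable functions $v_N$ such that, for large $N$ and with probability at least $1-\varepsilon$,
$$\|v_N-f\|_\infty\le\varepsilon,\qquad\mathcal E^+(v_N)\le\sigma\int|\nabla f|^2dV+\varepsilon.$$

Theorem 3.1, including $\sigma>0$, follows from Propositions 3.4 and 3.5 and the variational principle.

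## 4 Sharp thresholds for the geometric mean

**Theorem 4.1.** Under Assumptions 1 and 2, suppose $\phi(u,v)\le C\sqrt{uv}$.

(i) If $\gamma>2/\sqrt3$, then there is $c>0$ such that, for every fixed $j$, w.h.p. $\lambda_j(L)\le t^c$. This holds for every choice of $\log N\ll k\ll N$.

(ii) If $k\le N^\kappa$ with $\kappa<\gamma^2/4$, then for every fixed $j$, w.h.p. both $\lambda_j(L)$ and $\lambda_j(L_{\rm un})$ are at most $e^{-c\log^2N}$.

The proof, in Appendix C, finds tiny clusters of more than $k$ samples inside nearly empty annuli. The geometric mean cuts such a cluster off. A max-like mean keeps it attached, because distant samples with large bandwidths still reach it.

**Remark 4.2.** Take $k\asymp N^{3/4}$, the choice derived in [1] for surfaces, and $2/\sqrt3<\gamma<\sqrt2$. With the geometric mean, $L_{\rm un}$ converges while the spectrum of $L$ collapses. The collapse is therefore not caused by a wrong scaling of $\mathcal E_N$. In this range the normalization by $\hat R^{-2}$ removes the spurious eigenvalues.

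## 5 Discussion

**What is not proved.** We obtain no convergence rate and no formula for $\sigma$. The critical cases $\gamma=2/\sqrt3$ and $\kappa=\gamma^2/4$ remain open. We do not claim that $\sqrt2$ is sharp for $L_{\rm un}$, and we have not treated the degree-normalized Laplacian.

**Higher dimensions.** For $d\ge3$, the weights $W_{ij}\phi(\hat R(x_i),\hat R(x_j))^{d-2}$ of [1] have the scaling used here, and we expect a similar theorem for them. Without that factor the conductances are themselves multifractal, and a different limit should be expected.

## Appendix A. Proofs in Section 2

On $\mathcal M$ we work on the event that $G^{-1}\le g\le G$ in all the charts. Its probability is arbitrarily close to one for large fixed $G$, and constants may depend on $G$. Moments always refer to the unconditioned law of $\nu$.

**Proof of Lemma 2.1.** By (P1) and (P2), $\mathbb E\nu(Q)^q\le C\ell(Q)^{\zeta(q)}$ for squares in $\frac34\mathbb D$ and $q<q_*$. Take $q=-1$ and some $q\in(1,q_*)$, and apply Markov's inequality and Borel–Cantelli over dyadic squares. Almost surely, for small $r$, all the masses $\mu(B(x,r))$ lie between two fixed positive powers of $r$. This gives the ball bound and the power bounds on $R^\pm$. After decreasing $a_0$, the case $q=-1$ also gives
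$$\mathbb P\Big(\sup_{Q_0}R^\nu_t>t^{a_0}\ \text{ or }\ \nu(\mathbb D)>1/t\Big)=O(t^c).\tag{A.1}$$
Euclidean balls have finite VC dimension. By the relative deviation inequality [20, Theorem 5.1], w.h.p. every ball satisfies
$$|\mu_N(B)-\mu(B)|\le C\sqrt{\mu(B)\log N/N}+C\log N/N.$$
Hence $R^-\le\hat R\le R^+$. ∎

**Proof of Lemma 2.2.** The term $Q=S$ contributes at most $\mathbb EZ^s$. Suppose $Q$ lies $n\ge1$ generations below $S$. Then $D_Q\subset D_S$. By two applications of (P2), $m_\pm(Q)=M_Se^{X}F_\pm(\nu')$, where $M_S$, $X$ and $\nu'$ are independent. The variable $X$ is Gaussian, with mean $-n(2+\gamma^2/2)\log2$ and variance $n\gamma^2\log2$.

Given $M_S$ and $\nu'$, the indicator confines $X$ to an interval of length $\log_+(F_+(\nu')/F_-(\nu'))$ that does not depend on $n$. The weights $|Q|/|S|$ sum to one in each generation. The sum over $n\ge1$ of the Gaussian densities is a bounded function, because the drift is nonzero. This proves the bound. ∎

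**Proof of Proposition 2.3.**

*Step 1: the means converge.* The function $F(\tau)=\mathbb Ea_{e^{-\tau}}(Q_*)$ is bounded. Let $X=-\log M(0,1/2)$, a Gaussian variable with positive mean. By (i)–(iii), Hölder's inequality and (P2), for $\tau,\delta\ge0$,
$$F(\tau)\le\mathbb EF(\tau-X)+Ce^{-c\tau},\qquad F(\tau+\delta)\le e^{2\delta}F(\tau)+Ce^{-c\tau}.\tag{A.2}$$
Put $f(\tau)=\mathbb EF(\tau-X)-F(\tau)$ and $H(T)=\mathbb E\int_{T-X}^TF$. Then $\int_0^Tf=H(0)-H(T)$ is bounded. The negative part of $f$ is integrable on $(0,\infty)$. Hence so is $f$, and $H$ has a limit at infinity.

Every weak-* limit $F_\infty$ of the translates $F(T+\cdot)$, as $T\to\infty$, therefore satisfies $F_\infty=\mathbb EF_\infty(\cdot-X)$. The characteristic function of $X$ equals one only at zero, so the Fourier transform of $F_\infty$ is supported at zero. Being bounded, $F_\infty$ is constant, and the constant must be $\bar a=H(\infty)/\mathbb EX$.

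Thus the averages of $F$ over $[T-\delta,T]$ and $[T,T+\delta]$ tend to $\bar a$. The second inequality in (A.2) now gives $F(T)\to\bar a$. By (P2), $\mathbb Ea_t(Q)\to\bar a$ for all $Q$.

*Step 2: distant small discs decorrelate.* Let $I$ be the covariance form of $h$. Decompose a test function $\rho$ supported in $B(z,r)$ as $\rho(1)\varsigma+\rho_0$, where $\varsigma$ is the uniform probability measure on the bounding circle. Then
$$I(\rho,\rho)=\rho(1)^2\log(1/r)+2\pi\|\rho_0\|_{\dot H^{-1}}^2.$$
Testing $\rho_0$ against a cutoff of $v-v(z)$ gives
$$\Big|\int v\rho\Big|\le C\|v\|_{C^1(B(z,2r))}\,\big(I(\rho,\rho)/\log(1/r)\big)^{1/2}.$$
Apply this in each variable of $-\log|x-y|$, for two discs of radius $r\ll\delta$ at distance at least $\delta$. Linear functionals of $h$ on the two discs then have correlation at most $C_\delta/\log(1/r)$. For jointly Gaussian families, the same bound holds for all square-integrable functionals [21, Theorem 10.11].

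*Step 3: concentration.* The fraction of pairs $Q_i,Q_{i'}$ at distance less than $\delta$ is $O(\delta^2+n^{-2})$. Truncate using (i), and apply Steps 1 and 2. This gives
$$\lim_{n\to\infty}\limsup_{t\to0}\mathbb E\Big|n^{-2}\sum_ia_t(Q_i)-\bar a\Big|=0.$$
By (i) and (ii), $\mathbb E(a_t(Q_*)-\bar a)_+\to0$. Since the mean tends to $\bar a$, we have $L^1$ convergence. Other squares follow from (P2). ∎

**Whitney squares.** Let $R$ be $\hat R$ or $R^\pm$. Its Whitney squares are the maximal dyadic $Q\subset Q_0$ with $C_0\ell(Q)\le\inf_QR$. Choose $C_0$ and then $A$ large. On the event of Lemma 2.1, the Lipschitz property and maximality give
$$R\asymp\ell(Q)\text{ on }3Q,\qquad\mu(Q)\le2t,\qquad\mu(D_Q)\ge t/2.\tag{A.3}$$
For $R=\hat R$ we also have $\mu_N(Q)\le t$. With $\alpha=t^{-1}R^2\mu$, it follows that
$$\alpha(Q)\le C|Q|,\qquad\text{and }\ \alpha_N(Q)\le C|Q|\ \text{ if }R=\hat R.\tag{A.4}$$
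The statements about $\mu$ and $\alpha$ also hold for the planar pair $(\nu,R_t^\nu)$, for every Whitney square other than $Q_0$. Put
$$\Theta_Q=\sum_{i\ge0}e^{-2^i}\nu(2^iD_Q)/\nu(Q).$$

**Lemma A.1.** For $1<s<q_*$, the sum of $|Q|\Theta_Q^s$ over the Whitney squares satisfying (A.3) is at most a variable $\Xi_t$ that depends only on $\nu$ and has $\sup_t\mathbb E\Xi_t<\infty$.

*Proof.* By Jensen's inequality, $\Theta_Q^s\le C\sum_ie^{-2^i}(\nu(2^iD_Q)/\nu(Q))^s$. For each $i$, apply Lemma 2.2 with $2^iA$ in place of $A$, $m_-=\nu(Q)/C$ and $m_+=C\nu(2^iD_Q)$. By Hölder's inequality, (P1) and (P2), the resulting bound is $C2^{Ci}$. There are $O(i+1)$ coarse generations in which the discs may leave $\mathbb D$. For them we use $\mathbb E(\nu(\mathbb D)/\nu(Q))^s\le C2^{Ci}$. The sum over $i$ converges. ∎

**Flat squares.** In a conformal chart, $\|x-y\|=\varrho(x)|x-y|(1+O(|x-y|))$ and $dV=\varrho^2dx$, with $\varrho$ smooth. Call a dyadic $Q$ *$\delta$-flat* if $5Q\subset Q_0$ and $|\log(g/g_0)|\le\delta$ on $5Q$ for some rational $g_0$. Put $t_\pm=e^{\pm2\delta}t/g_0$. Comparing ambient balls with discs shows that w.h.p.
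$$(1-Ct^{a_0})\varrho R^\nu_{t_-}\le R^-\le R^+\le(1+Ct^{a_0})\varrho R^\nu_{t_+}\quad\text{on }3Q.\tag{A.5}$$
There are only countably many pairs $(Q,g_0)$. Limits in probability therefore remain valid when the pair is chosen depending on $g$.

**Proof of Theorem 2.4.** Let $\mathcal G_t$ be the event that $R_t^\nu\le1/10$ on $3Q_*$, and set
$$a(\nu,t)=\mathbf 1_{\mathcal G_t}\,\frac1{t|Q_*|}\int_{Q_*}(R_t^\nu)^2d\nu.$$
This functional is bounded by (A.4). It is additive outside the event in (A.1), and $R_t^\nu$ increases with $t$. Proposition 2.3 gives a limit $\theta$.

By (A.3), $\nu(Q)/t\ge c/\Theta_Q$ for Whitney squares. So w.h.p.
$$a(\nu,t)\ge c\sum_{Q\subset Q_*}|Q|/\Theta_Q\ge c\,\Xi_t^{-1/s},$$
and $\theta>0$.

Subdividing into small flat squares and using (A.5), we get $t^{-1}\int_S(R^\pm)^2d\mu\to\theta V(S)$ for each dyadic $S$ compactly contained in $Q_0$. If $\mu$ is replaced by $\mu_N$ in this integral, the conditional variance given $\mathcal F$ is $O(1/k)$. We conclude using $R^-\le\hat R\le R^+$. ∎

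## Appendix B. Proofs in Section 3

### B.1 Step 1: edge estimates and the cell problem

In this subsection, $J$ may be built from either $R=\hat R$ or $R=R^+$. Pairs at distance more than $t^{a_0/2}$ have weight at most $\exp(-ct^{-a_0})$. They contribute $o(1)$ to the energy of bounded functions. We call the other pairs *short*.

Suppose $x$ lies in a Whitney square $Q$ and $R(y)\le R(x)$. Then
$$W(x,y)\|x-y\|^2\le CR(x)^2e^{-c\|x-y\|^2/\ell(Q)^2}.$$
The $\mu$-integral of this over $y$ in the chart is at most $CtR(x)^2\Theta_Q$. Hölder's inequality, (A.4) and Lemma A.1 give, uniformly over Borel sets $E$,
$$\iint_{x\in E,\ R(y)\le R(x)}\|x-y\|^2dJ\le Z_t\,\alpha(E)^b+o(1).\tag{B.1}$$
Here $b\in(0,1)$, and $Z_t$ is tight and $\mathcal F$-measurable. By (A.4), for a fixed closed set $E$,
$$\iint_{{\rm dist}(x,E)\le t^{a_0/2}}\|x-y\|^2dJ\le CZ_t\,(V(E)+o(1))^b+o(1).\tag{B.2}$$

For a $\delta$-flat square $Q$, w.h.p. we have on $3Q\times3Q$
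$$e^{-7\delta}J^\nu_{t_-}-o(1)\,\nu\otimes\nu\le J\le e^{7\delta}J^\nu_{t_+}+o(1)\,\nu\otimes\nu.\tag{B.3}$$
Indeed, on short pairs, (A.5) and Assumption 2 order the exponents of the kernels up to a factor $1+O(t^{a_0/2})$. Such a factor changes a weight by $1+o(1)$, unless the exponent exceeds $\Lambda^2$. In that case the weight is $o(t^2)$. The remaining factor $e^{\pm6\delta}$ comes from $g$ and $t_\pm$.

**Proof of Proposition 3.2.** On $\mathcal G_t$, the functional defining $\mathcal A_t(Q_*,\xi)$ is coercive on $L^2(\nu|_{Q_*})$. Its minimizer is unique and linear in $\xi$, so $\mathcal A_t$ is a quadratic form in $\xi$. The same holds for other squares by scaling. Clipping $\xi\cdot x+w$ to the range of $\xi\cdot x$ on $Q$ increases neither term. Thus the minimizer satisfies
$$|w|\le2|\xi|\ell(Q).\tag{B.4}$$

We apply Proposition 2.3 to $a=\mathbf 1_{\mathcal G_t}\mathcal A_t(Q_*,\xi)/|Q_*|$. Taking $w=0$ and arguing as for (B.1) gives $a\le C\Xi_t^{1/s}$, which is (i). Condition (iii) holds because $t^2J_t^\nu$ increases with $t$.

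For (ii), paste together the minimizers of the subsquares. A pair in two different subsquares costs at most $3(w(x)^2+w(y)^2+|\xi|^2|x-y|^2)$. This cost, and the penalty of $Q_*$, are covered by the penalties of the subsquares, except for pairs at distance at least $\ell(Q_*)/n$. By (B.4), those pairs contribute $o(t)$ outside the event in (A.1).

The limit is a deterministic quadratic form that is invariant under the symmetries of the square. It therefore equals $\sigma|\xi|^2$. ∎

### B.2 Tiles and cores

From now until Section B.5, $R=\hat R$. Put $m_0=\log^2N/N$ and $\varepsilon_0=\kappa/10$, so that $m_0/t\le t^{5\varepsilon_0}$ for large $N$.

In each chart, we partition $Q_0$ into dyadic *tiles* $Q$, each with a *core* $K_Q\subset Q$. The construction in case (a) modifies the stopping rule of [24].

- In case (b), the tiles are the Whitney squares, and $K_Q=\frac12Q$.
- In case (a), fix a large power of two $n_0$. The tiles are the maximal dyadic squares $Q$ such that at least one of the $n_0^2$ congruent subsquares $Q'$ has $\mu(Q')<t/2$. Choose one such $Q'$ and put $K_Q=\frac12Q'$.

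In case (a), maximality implies that each dyadic subsquare of $Q$ of side $2\ell(Q)/n_0$ has mass at least $t/2$. So in both cases
$$R\le C\ell(Q)\text{ on }Q,\qquad R\ge c\ell(Q)\text{ on }\tfrac32K_Q,\qquad W\ge c\text{ on }\tfrac32K_Q\times3Q,\qquad\mu(K_Q)\le2t.\tag{B.5}$$
The bound on $W$ uses (A.3) in case (b), and the inequality $\phi(u,v)\ge\phi(1,0+)u$ in case (a). Define $\omega=(t/\mu(K_Q))^2$ on $Q$, and let $\omega_S$ be the Lebesgue average of $\omega$ on $S$.

**Lemma B.1.** Under the hypotheses of Theorem 3.1, there are $n_0$ and $b'>0$ such that:

(i) W.h.p., for every tile $Q$, every disc of radius $\Lambda^{-8}\ell(Q)$ centered in $2Q$ has $\mu$-mass at least $m_0$. In case (a) it has mass at least $t^{1+\varepsilon_0}$.

(ii) The integral $\int_{Q_0}\omega^{1+b'}dx$ is tight.

(iii) In the case of $L$, $\sup_S\ell(S)^{-b'}\mu(S)\omega_S$ is tight, where $S$ ranges over the dyadic squares that are unions of tiles.

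*Proof.* Let $m_-(Q)$ be $C^{-1}$ times the least $\nu$-mass of a possible core. In case (b), let $m_+(Q)=C\nu(D_Q)$. In case (a), let $m_+(Q)$ be $C$ times the least $\nu$-mass of a dyadic subsquare of side $2\ell(Q)/n_0$. Every tile satisfies $m_-\le t\le m_+$ and $\omega\le C(m_+/m_-)^2$.

In case (b), the ratio $m_+/m_-$ has all moments of order less than $q_*$. In case (a), the $n$th power of a minimum is at most a product over $n$ separated subsquares. By (P3), $m_+/M_Q$ then has any prescribed moment once $n_0$ is large, and by (P1) so does $m_+/m_-$. We may therefore apply Lemma 2.2 with any $s<q_*$ in case (b), and with any prescribed $s$ in case (a).

In both cases we can take $s>2$. Jensen's inequality gives $\omega_S^{s/2}\le|S|^{-1}\int_S\omega^{s/2}\le C\Omega(S)$. Summing over the squares $S$ of one fixed small side proves (ii).

For (iii), we can choose $s$ with $1/q_*+2/s<1$. In case (b) this is exactly the condition $q_*>3$, that is, $\gamma<2/\sqrt3$. For $q>1$ close to one, Hölder's inequality conditional on $M_S$ gives
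$$\mathbb E\big[(\nu(S)\,\Omega(S)^{2/s})^q\big]\le C\,\mathbb EM_S^q\le C\ell(S)^{\zeta(q)}.$$
Since $\zeta(q)>2$, these bounds, multiplied by $\ell(S)^{-b'q}$, are summable over all dyadic $S$ when $b'$ is small. The finitely many $S$ with $D_S\not\subset\mathbb D$ are covered by (ii).

For (i), let $m_\Lambda(Q)$ be the least $\nu$-mass of the discs in question. By (P1) and (P2), each negative moment of $m_\Lambda/M_Q$ is at most $\Lambda^{O(1)}$. In case (a),
$$\mathbb P(m_+/m_\Lambda>ct^{-\varepsilon_0})\le\Lambda^{O(1)}t^{\varepsilon_0s}.$$
There are $O(t^{-2a_1})$ candidate tiles, so a large $s$ suffices. In case (b), choose $1<q<s<q_*$ with $\kappa s>q$. The failure probability is at most
$$o(1)+C\sum_Q\mathbb E\Big[\Big(\frac{m_+(Q)}t\Big)^s\Big(\frac{m_0}{m_\Lambda(Q)}\Big)^{s-q}\Big]\le o(1)+(\log N)^{O(1)}k^{-s}N^q\sum_Q\ell(Q)^{\zeta(q)}\to0,$$
where the sums run over dyadic $Q\subset Q_0$ with $D_Q\subset\mathbb D$. ∎

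### B.3 Step 2: replacement of $\mu_N$ with $\mu$

**Proof of Proposition 3.3.** Fix a smooth triangulation of $\mathcal M$, and repeatedly split each triangle into four. The *cells* are the maximal triangles of diameter at most $\Lambda^{-3}\inf R$. Each has diameter and inradius comparable to $\Lambda^{-3}R$. A cell is *heavy* if its $\mu$-mass is at least $m_0$, and *light* otherwise.

There are $N^{O(1)}$ triangles and dyadic squares $E$ of diameter at least $t^{2a_1}$. By Chernoff's bound, w.h.p. all of those with $\mu(E)\ge m_0$ satisfy
$$\mu_N(E)=(1+o(1))\mu(E).\tag{B.6}$$

*Heavy cells.* Split each heavy cell into parts of equal $\mu$-mass, one for each of its samples. Let $T$ send each part to its sample, and put $u=U\circ T$. At the samples themselves, a $\mu$-null set, put $u=U$.

Moving $x,y$ to $Tx,Ty$ changes the exponent $\eta=-\log W$ by $O(\Lambda^{-3}(1+\eta))$. To see this, note that either $R(x)$ and $R(y)$ are within a factor two, or $\|x-y\|\ge\frac12\max\{R(x),R(y)\}$. With $a_2=2a_1+3$, we obtain
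$$W(x,y)\le(1+o(1))W(Tx,Ty)+t^{a_2}.$$
Weights below $t^{a_2}$ contribute $O(t^{a_2-2})\|u\|^2_{L^2(\mu)}$ to the energy. Our extension will satisfy $\|u\|_{L^2(\mu)}\le2\|U\|_{L^2(\mu_N)}$. Since $R\ge t^{a_1}$, this contribution is $o(1)\|U\|^2_{L^2(\mathfrak m_N)}$, and we call such terms negligible.

By (B.6), pairs of heavy cells contribute at most $(1+o(1))\mathcal E_N(U)$, up to a negligible term. In case (b), Lemma B.1(i) shows that all cells are heavy, and we are done.

*Light cells in case (a).* Let $\mathcal L$ be their union, and put $B_x=B(x,\Lambda^2R(x))$ and $B_x'=B(x,\Lambda^4R(x))$. The bandwidth takes $O(\Lambda)$ dyadic values. For each value, only $\Lambda^{O(1)}$ cells contain a point $x$ with $B'_x\ni y$. Hence
$$\mu\{x\in\mathcal L:y\in B_x'\}\le\Lambda^{O(1)}m_0\le t^{1+4\varepsilon_0}\quad\text{for all }y.\tag{B.7}$$
Define $u$ on $\mathcal L$ by requiring $u(x)$ to be the $\mu$-mean of $u$ over $B_x$. Since $\mu(B_x)\ge t/2$, Jensen's inequality and (B.7) show that this averaging has norm $o(1)$ from $L^2(\mu)$ to $L^2(\mu|_{\mathcal L})$. So the equation has a unique solution, and it obeys the norm bound promised above.

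Let $\Gamma(x)=\int W(x,y)(u(x)-u(y))^2\mu(dy)$. We claim that for $x\in\mathcal L$, after discarding the $y$ with $W(x,y)<t^{a_2}$ on the left,
$$\Gamma(x)\le t^{-1-2\varepsilon_0}\int_{B_x'}\Gamma\,d\mu.\tag{B.8}$$
Let $Q$ be a tile containing $x$. The cell of $x$ is light, so Lemma B.1(i) forces $R(x)\le C\Lambda^{-5}\ell(Q)$. In particular $B_x'\subset3Q$. Let $\bar u$ be the $\mu$-mean of $u$ on $K_Q$. By (B.5) and Lemma B.1(i),
$$P:=\int_{B_x'}(u-\bar u)^2d\mu\le Ct^{-1-\varepsilon_0}\int_{B'_x}\Gamma\,d\mu.$$
The remaining $y$ satisfy $\|x-y\|\le\Lambda\max\{R(x),R(y)\}$. We divide them into three groups.

- Those in $B_x$ contribute at most $P$, since the mean $u(x)$ minimizes the squared deviation on $B_x$.
- Those in $B_x'\setminus B_x$ have $R(y)\ge R(x)$. They are covered by $\Lambda^{O(1)}$ balls of mass at most $2t$. Since $(u(x)-\bar u)^2\le2P/t$, they contribute at most $\Lambda^{O(1)}P$.
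- Those outside $B'_x$ have $R(y)\ge\Lambda^3R(x)$. For every $x'\in B_x$ we then have $\|x'-y\|=(1+o(1))\|x-y\|$ and $\phi(R(x'),R(y))=(1+o(1))\phi(1,0+)R(y)$. The exponent is at most $a_2\Lambda$, so $W(x,y)\le t^{-\varepsilon_0}W(x',y)$. By Jensen's inequality, this group contributes at most $2t^{-1-\varepsilon_0}\int_{B_x}\Gamma\,d\mu$.

This proves (B.8). Integrate it over $\mathcal L$ and use (B.7). Pairs with a light endpoint contribute at most $2t^{2\varepsilon_0}\mathcal E(u)$, up to a negligible term. Absorbing this into $\mathcal E(u)$ completes the proof. ∎

### B.4 Step 3: compactness and the lower bound

**Proof of Proposition 3.4.** Let $u_N$ be the extension of $U_N$ just constructed, and work in one chart.

*A Poincaré inequality.* Let $K_Q^+\subset\frac32K_Q$ be the union of the cells that meet $K_Q$. These cells are heavy by Lemma B.1(i). Let $u_Q$ be the mean of $U_N$ over the samples in $K_Q^+$. It is also the mean of $u_N$ on $K_Q^+$ for a measure comparable to $\mu$. Let $\tilde u_N$ equal $u_Q$ on each tile $Q$.

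Write $e(E,E')$ for the part of $\mathcal E(u_N)+\mathcal E_N(U_N)$ coming from $E\times E'$, and put $e(E)=e(E,\mathcal M)$. By (B.5) and Jensen's inequality, for adjacent tiles $Q$ and $Q'$,
$$\int_Q(u_N-u_Q)^2d(\mu+\mu_N)\le C\mu(K_Q)\,\omega_Q\,e(Q),\qquad(u_Q-u_{Q'})^2\le C(\omega_Q+\omega_{Q'})\,e(Q,Q').\tag{B.9}$$
The squared lengths of the segments that $Q$ shares with its neighbors sum to at most $4|Q|$. By Cauchy–Schwarz, the total variation of $\tilde u_N$ inside any union of tiles $S$ satisfies
$$|D\tilde u_N|(S^\circ)\le C\Big(e(S)\int_S\omega\Big)^{1/2}.\tag{B.10}$$

Let $u_N^{(n)}$ be the Lebesgue average of $\tilde u_N$ on dyadic squares of side $2^{-n}$. If such a square $S$ is a union of tiles, then (B.10) and the $L^1$ Poincaré inequality give
$$|u_N^{(n+1)}-u_N^{(n)}|^2\le C\omega_S\,e(S)\quad\text{on }S.$$
Otherwise $S$ lies inside a tile, and the difference vanishes.

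For squares of the first kind, $(\alpha+\alpha_N)(S)\le C|S|$ by (A.4) and (B.5), and $\mu_N(S)\le2\mu(S)$ by (B.6). Lemma B.1(ii) bounds $|S|\omega_S$ by $C\ell(S)^c$. In the case of $L$, Lemma B.1(iii) gives the same bound for $\mu(S)\omega_S$. These bounds also show, by the first inequality of (B.9), that $u_N-\tilde u_N\to0$ in each of the norms below. Summing over generations, we get
$$\limsup_N\Big(\|u_N-u_N^{(n)}\|_{L^2(Q_0,\,\alpha+\alpha_N+\mathfrak m_N)}+\|\tilde u_N-u_N^{(n)}\|_{L^2(Q_0,\,dx)}\Big)\le C2^{-cn}.\tag{B.11}$$

*The limit.* For each fixed dyadic $S$ we have $\mathfrak m_N(S)\to\mathfrak m(S)>0$, since $\mathfrak m(\partial S)=0$. So the step functions $u_N^{(n)}$ are bounded for each $n$. By (B.11), along a subsequence $\tilde u_N\to u$ in $L^2(dx)$, and $u_N^{(n)}\to u^{(n)}$ uniformly. Theorem 2.4 and (B.11) give $U_N\alpha_N\to\theta uV$. Thus the limits in different charts agree.

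By (B.10), Lemma B.1(ii) and lower semicontinuity, $|Du|(O)\le C|O|^c$ for open sets $O$. Hence $u\in W^{1,1}$. The same estimate proves (i), because $\mathcal M$ is connected. Assertion (ii) follows from (B.11), a partition of unity, and the convergence $u^{(n)}\to u$ in $L^2(\mathfrak m)$ from Section 3.1. Likewise, for a dyadic square $Q$ and continuous $f$,
$$\limsup_N\int_Q(u_N-f)^2d\alpha\le C\int_Q(u-f)^2dx.\tag{B.12}$$

*The lower bound.* A $W^{1,1}$ function on the plane is differentiable in the $L^2$ sense at almost every point [22, Section 6.1]. Fix $H$ and $\delta>0$. By Lebesgue differentiation and conformal invariance of the Dirichlet integral, there are finitely many disjoint $\delta$-flat squares $Q$, with affine functions $f_Q$ of gradient $\xi_Q$, such that $|\xi_Q|\le CH$ and
$$\int_Q(u-f_Q)^2dx\le\delta^3\ell(Q)^2|Q|,\qquad\sum_Q|\xi_Q|^2|Q|\ge\int_{\{|\nabla u|\le H\}}|\nabla u|^2dV-\delta.$$
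On $Q$, put $v=u_N-f_Q$ and $d_Q(x)={\rm dist}(x,Q^c)$. Let $w$ be $v$ clipped to $[-d_Q,d_Q]$, and let
$$E_Q=\{x\in Q:|v(x)|>d_Q(x)-\delta\ell(Q)\}.$$
This set lies in the union of a boundary strip of width $2\delta\ell(Q)$ and the set $\{|v|>\delta\ell(Q)\}$. By (A.4) and (B.12), $\limsup\alpha(E_Q)\le C\delta|Q|$.

We test $\mathcal A_{t_-}(Q,\xi_Q)$ with $w$. Since $|w(x)|\le|x-y|$ for $y\notin Q$, the penalty tends to zero by (B.2) and (B.3).

Write $\nabla_{xy}$ for the increment along a pair in $Q$. Clipping gives $|\nabla_{xy}w|\le\max\{|\nabla_{xy}v|,|x-y|\}$, and hence
$$|\nabla_{xy}(f_Q+w)|\le|\nabla_{xy}u_N|+C_H|x-y|.$$
Now suppose the pair is short and $x\notin E_Q$. Either $w(y)=v(y)$, and the increment is unchanged, or $|\nabla_{xy}v|\ge\delta\ell(Q)/2$, and then $|x-y|=o(|\nabla_{xy}u_N|)$. So for all short pairs,
$$|\nabla_{xy}(f_Q+w)|\le(1+o(1))|\nabla_{xy}u_N|+C_H|x-y|\,\mathbf 1_{E_Q}(x).$$
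Use this with $x$ the endpoint of larger bandwidth, and sum over $Q$. Proposition 3.2, (B.3) and (B.1) yield
$$\Big(\sigma\sum_Q|\xi_Q|^2|Q|\Big)^{1/2}\le e^{4\delta}\Big(\liminf\mathcal E(u_N)^{1/2}+C_H\delta^{b/2}\Big).$$
Let $\delta\to0$ and then $H\to\infty$. Proposition 3.3 gives (iii). ∎

### B.5 Step 4: the upper bound and the final convergence

**Proof of Proposition 3.5.** Cover all of $\mathcal M$, except a closed set of area at most $\delta$, by the interiors of finitely many disjoint $\delta$-flat squares of side at most $\delta$. Let $w_Q$ minimize $\mathcal A_{t_+}(Q,\nabla f(z_Q))$, extend it by zero, and put $v_N=f+\sum w_Q$. By (B.4), $\|v_N-f\|_\infty\le C_f\delta$.

Within $Q$, the increments of $v_N$ differ from those in the cell problem by at most $C_f\delta|x-y|$. Any other pair has squared increment at most $3(w(x)^2+w(y)^2+C_f\|x-y\|^2)$, where $w=\sum w_Q$. On short pairs, the first two terms are covered by the penalties, and the third is controlled by (B.2). By (B.1), (B.3) and Proposition 3.2,
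$$\mathcal E^+(v_N)\le\sigma\int|\nabla f|^2dV+C_f(1+Z_t)\delta^b+o(1)$$
in probability. Since $Z_t$ is tight, a small $\delta$ proves the claim. ∎

**Proof of Theorem 3.1.** Put $\Sigma_N=\sum_{i\le j}\lambda_i^N$ and $\Sigma=\sigma\sum_{i\le j}\lambda_i(\mathfrak m)$. Approximate the first $j$ limiting eigenfunctions in $H^1$ by members of a countable set of smooth functions, and apply Proposition 3.5 to them. Since $\mathfrak m_N\to\mathfrak m$ weakly, the resulting functions $v_1,\dots,v_j$ have Gram matrix in $L^2(\mathfrak m_N)$ as close to the identity as we wish.

By Lemma 2.1, w.h.p. $\mathcal E_N(v_i)$ is at most the sample energy computed with $R^+$. Given $\mathcal F$, the latter has mean at most $\mathcal E^+(v_i)$. Ky Fan's variational principle for eigenvalue sums therefore gives, for each $\varepsilon>0$, variables $Y_N\ge0$ such that
$$\Sigma_N\le Y_N\quad\text{and}\quad\mathbb E[Y_N\mid\mathcal F]\le\Sigma+\varepsilon\tag{B.13}$$
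with probability at least $1-\varepsilon$, for large $N$.

If $\sigma=0$, then (B.13) gives $\lambda_2^N\to0$ in probability. By Proposition 3.4(i) and (ii), the first two eigenvectors would converge to two orthonormal constants. This is impossible, so $\sigma>0$.

Along a regular sequence with $\lambda_j^N$ bounded, Proposition 3.4 gives subsequential limits $u_1,\dots,u_j\in H^1$ of the first $j$ eigenvectors. They are orthonormal, by (ii) and smooth approximation. Applying (iii) to linear combinations, and using the min-max principle, gives $\liminf\lambda_j^N\ge\sigma\lambda_j(\mathfrak m)$. Thus $(\Sigma-\Sigma_N)_+\to0$ in probability.

Let $\mathcal G$ be the event that (B.13) holds and $\Sigma_N\ge\Sigma-\varepsilon$. It has probability at least $1-2\varepsilon$ for large $N$, and
$$\mathbb E\big[(\Sigma_N-\Sigma+\varepsilon)\mathbf 1_{\mathcal G}\mid\mathcal F\big]\le2\varepsilon+\Sigma\,\mathbb P(\mathcal G^c\mid\mathcal F).$$
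Markov's inequality gives $\Sigma_N\to\Sigma$ in probability. This holds for all $j$, so each eigenvalue converges.

Finally, the limits $u_i$ are now orthonormal with $\int|\nabla u_i|^2dV\le\lambda_i(\mathfrak m)$. By induction on $i$, they are eigenfunctions with these eigenvalues. They are continuous, so Proposition 3.4(ii) with $f=u_j$ proves the convergence of $U_j^N$. ∎

## Appendix C. Proofs in Section 4

We use two further published facts.

- *Markov property* [18]. Given $h$ outside a finite family of disjoint discs, the field in each disc is its harmonic extension plus a zero-boundary Gaussian free field. These free fields are independent of each other and of the conditioning.
- *Tail of the chaos* [23]. If $Y$ is the chaos mass of $\frac12\mathbb D$ for the zero-boundary field on $\mathbb D$, then $u^{q_*}\mathbb P(Y>u)$ has a positive limit as $u\to\infty$.

**Lemma C.1.** Fix $1<\beta<(1-\gamma^2/4)^{-1}$, an integer $j$, and a sufficiently small $\varepsilon>0$. Put $m=t^\beta$ and $\rho=\Lambda^{-4}$, and define $r$ by $r^{2-\gamma^2/2}=m$. W.h.p. there are $j$ disjoint discs $B(z,r)\subset\frac12\mathbb D$ with
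$$\nu(B(z,\rho r))\ge m^{-\varepsilon}t,\qquad\nu\big(B(z,r)\setminus B(z,\rho r)\big)\le m^{1-\varepsilon}.$$

*Proof.* Consider the squares $Q_z$ of side $r$, centered at $z\in r\mathbb Z^2$, that meet $Q_0$. Let $\mathfrak h_z$ be the harmonic extension of $h$ into $B(z,\rho r)$, and put
$$M_z'=(\rho r)^{2+\gamma^2/2}\exp\Big(\gamma\inf_{B(z,\rho r/2)}\mathfrak h_z\Big).$$

Weight the law of $h$ by $\nu(Q_z)/|Q_z|$. By (P2), the variable $h_r(z)$ acquires the mean $\gamma\log(1/r)$, so $M(z,r)=m^{1+o(1)}$ in probability. The rescaled field $h(z+r\,\cdot)-h_r(z)$ acquires a fixed law that is absolutely continuous with respect to its original law. Hence $\nu(B(z,r))/M(z,r)$ and $M_z'/M(z,r)$, which are functions of that field, are both $m^{o(1)}$ in probability.

It follows that the squares violating
$$\nu(B(z,r))\le m^{1-\varepsilon}\quad\text{and}\quad M_z'\ge m^{1+\varepsilon}$$
carry expected total mass $o(1)$ under the original law. Each of the other squares has mass at most $m^{1-\varepsilon}$. So, w.h.p., one of the nine residue classes modulo $3r\mathbb Z^2$ contains at least $m^{-1+2\varepsilon}$ centers satisfying both inequalities.

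Fix a class, and condition on the field outside all its discs $B(z,\rho r)$. This determines the $M_z'$ and the masses of the annuli. By the Markov property, $\nu(B(z,\rho r))\ge cM_z'Y_z$ for independent copies $Y_z$ of $Y$. Each center with the required annulus bound and with $M_z'\ge m^{1+\varepsilon}$ therefore succeeds independently, with probability at least $c(m^{1+2\varepsilon}/t)^{q_*}$.

Our condition on $\beta$ says that $\beta(q_*-1)<q_*$. Thus, for small $\varepsilon$,
$$m^{-1+2\varepsilon}(m^{1+2\varepsilon}/t)^{q_*}\to\infty.$$
The probability that a class has $m^{-1+2\varepsilon}$ such centers but fewer than $j$ successes tends to zero. A union bound over the nine classes finishes the proof. ∎

**Proof of Theorem 4.1.** Choose the discs of Lemma C.1 in one chart, as a function of the field. By Lemma 2.1 and Markov's inequality, w.h.p. each inner disc contains at least $k$ samples, and each annulus $A_z$ has $\mu_N(A_z)\le m^{1-2\varepsilon}$. In particular,
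$$\hat R(x)\le C\max\{|x-z|,\rho r\}\quad\text{on }B(z,r).$$

Let $E_z=B(z,\Lambda^{-2}r)$, and take $x\in E_z$ and $y\notin E_z$. Unless both points lie in $A_z$, we have $\|x-y\|\ge c\Lambda^2\hat R(x)$. The Lipschitz property then gives
$$\frac{\|x-y\|^2}{\hat R(x)\hat R(y)}\ge\frac{\|x-y\|^2}{\hat R(x)(\hat R(x)+\|x-y\|)}\ge c\Lambda^2.$$
Since $\phi\le C\sqrt{uv}$, we conclude that
$$\mathcal E_N(\mathbf 1_{E_z})\le t^{-2}\big(\mu_N(A_z)^2+e^{-c\Lambda^2}\big),\qquad\mu_N(E_z)\ge t,\qquad\alpha_N(E_z)\ge t^{2a_1}.$$
The $j$ sets $E_z$ are disjoint, so the $j$th eigenvalue is at most twice the largest Rayleigh quotient of their indicators.

If $\gamma>2/\sqrt3$, we can take $\beta>3/2$. For small $\varepsilon$,
$$\lambda_j(L)\le2t^{-3}\big(t^{2\beta(1-2\varepsilon)}+e^{-c\Lambda^2}\big)\le t^{c},$$
which proves (i).

If $k\le N^\kappa$ with $\kappa<\gamma^2/4$, we can take $\beta>1/(1-\kappa)$. For small $\varepsilon$ we then have $m^{1-2\varepsilon}<1/N$, so the annuli contain no samples. The Rayleigh quotients for both $\mu_N$ and $\alpha_N$ are at most $t^{-C}e^{-c\Lambda^2}$. Since $\Lambda\ge(1-\kappa)\log N$, this proves (ii). ∎
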